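# The Price of Decoupling Solving from Risk Control: Tight Rollout Bounds for Abstention, Claim Filtering, and Candidate Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning system is *decoupled* if it generates before it is told how much risk is acceptable. Under a hard token cap this has a price, because a solver built for one risk target can spend every token on that target. We determine the worst-case price up to universal constants. Each response has a hidden loss in $[0,1]$ and an observable value in a set $V$, where $\{0,1\}\subseteq V\subseteq[0,1]$. Given any finite library of solvers and a known population, one generation stage must match the library at every risk target, with no excess risk and at most $\varepsilon$ less value. For small $\varepsilon$, the number of sequential rollouts that is sufficient, and necessary in the worst case, is
$$\Theta\left(\int_\varepsilon^1 N_V(\gamma)\,\frac{d\gamma}{\gamma}\right),$$
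where $N_V$ is a packing number of $V$. The order is $\log(1/\varepsilon)$ for abstention, $s\log(1+1/(s\varepsilon))$ for filtering $s$ claims, and $\varepsilon^{-1/2}$ for lists valued by inverse length. Parallel generation needs order $1/\varepsilon$ for every $V$. The lower bounds use very small risk targets; for targets of at least 5% we give separate bounds that match up to a logarithmic factor in the accuracy. One algorithm attains the sequential upper bounds. It moves risk between disagreeing solvers by a Metropolis rule. With i.i.d. graded problems it can be learned and calibrated without knowing the population.

## 1 Introduction

A hard token cap forces a reasoner to choose how to spend its computation. For a tolerant user it should attempt many problems. For a cautious user it should attempt fewer and check them. Deployed systems, however, must often generate once and serve both users.

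Chen and Li (2026) propose Tail-CRC for this purpose. They train one solver, freeze it, and set a cutoff on a single-rollout score by conformal risk control (CRC). A new risk target then needs only a new cutoff. Their solver beats calibrated penalty-trained solvers in most reported comparisons, but it retains fewer correct answers than one of them on Omni-MATH at an 8K cap. This raises a basic question: how much generation does it take to guarantee that decoupling loses almost nothing?

The question extends beyond abstention. A system can also reduce risk by dropping claims (Mohri and Hashimoto, 2024) or by returning more candidates (Quach et al., 2024).

Suppose we have a library of *specialists*, such as solvers trained with different penalties. Running specialists for a fine grid of targets takes order $1/\varepsilon$ rollouts. Bisection over the grid is cheaper, but it can fail badly. A cautious specialist may answer exactly the problems on which a bolder one abstains. Two specialists may also return different answers, and no reference is available to decide between them.

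**We show that these disagreements cost only a constant factor in the worst case.** Our upper bound holds for arbitrary specialists, and the matching lower bound already holds for perfectly ordered ones. The price of serving all targets depends only on $\varepsilon$ and on the set of values a response can take (Table 1).

There are three main contributions.

- **A general algorithm.** Exchange Search combines arbitrary specialists without seeing their losses. It preserves their weighted risk exactly, in expectation over its own randomness, on every problem (Proposition 1).
- **The price for every response format.** A packing integral determines the worst-case number of rollouts needed for all targets (Theorem 1). We also give nearly matching bounds for moderate targets (Theorem 2). In a model where each token reads one input bit, the lower bounds hold for every solver.
- **Deployment guarantees.** The system can be learned from i.i.d. graded problems and calibrated with finite-sample risk control (Theorem 3). For abstention with a known population, it can return one answer and one score (Corollary 1).

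## 2 Problem Formulation

**Responses.** Fix $V$ with $\{0,1\}\subseteq V\subseteq[0,1]$. A response to a problem has a *value* $v\in V$, which is observable, and a *loss* $e\in[0,1]$, which requires grading. Abstention is always available and has $v=e=0$. No other structure is assumed.

For a policy, write $C=\mathbb E v$ and $W=\mathbb E e$. In the setting of Chen and Li, $V=\{0,1\}$ and $e$ indicates a wrong answer. Then $C$ is coverage, $W$ is the wrong-submission rate, and $R=C-W$ is the correct-submission rate.

**Specialists.** An *instance* consists of a population of problems and a finite library of $M$ randomized solvers. One rollout of a solver uses at most $B$ tokens. Specialist $i$ has value $C_i$ and risk $W_i$. A system that knows the target $\alpha\in[0,1]$ can run a random specialist or abstain, and so attains
$$F(\alpha)=\max\Big\{\sum_i p_iC_i:\ \sum_i p_iW_i\le\alpha,\ p\ge0,\ \sum_i p_i\le1\Big\}.$$

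**Decoupled systems.** A decoupled system with $k$ rollouts has two stages, both possibly randomized.

- The *generator* is not told $\alpha$. It makes at most $k$ adaptive calls to the library and sees the problem only through the responses and their values.
- The *selector* $g_\alpha$ reads the transcript and returns a generated response or abstains. It makes no calls, and it must satisfy $W(g_\alpha)\le\alpha$.

The *regret at $\alpha$* is $F(\alpha)-C(g_\alpha)$, and the *regret* is its supremum over $\alpha$. Except in Section 3.4, the system may depend on the population. We count generation only, not the bookkeeping between calls.

**The price of decoupling.** Let $k_V(\varepsilon)$ be the least $k$ such that every instance with values in $V$ has a $k$-rollout system of regret at most $\varepsilon$.

Let $N_V(\gamma)$ be the largest number of disjoint intervals $[a,b)$ with $a,b\in V$ and $b-a\ge\gamma$. Equivalently, $N_V(\gamma)+1$ is the largest size of a $\gamma$-separated subset of $V$. Define
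$$\Lambda_V(\varepsilon)=\int_\varepsilon^1N_V(\gamma)\,\frac{d\gamma}{\gamma}.$$

## 3 Exchange Search: Method and Theory

### 3.1 Generating before the target is known

Imagine one user per specialist. User $i$ puts weight $\mu_i>0$ on value and $\nu_i>0$ on loss, with $\sum_i\mu_i=1$. Order the users so that the penalties $\lambda_i=\nu_i/\mu_i$ are nondecreasing. For a set $I$, write $\mu(I)=\sum_{i\in I}\mu_i$, and likewise for other vectors.

Let $v_i$ and $e_i$ be the value and loss that specialist $i$ would produce on the current problem. Two indices $i<j$ *conflict* if $v_i\le v_j$, that is, if the more cautious specialist offers at least as much value.

Exchange Search grows a binary tree. Each node has an interval $I$ of indices and a *window* $[a,b)$ of values. Either may be empty. The node's *area* is $\mu(I)(b-a)$. The root has all indices and the window $[0,1)$.

1. **Search.** Repeat $K$ times, stopping early if all leaves have area zero. Take a leaf of largest area. Draw a pivot $u\in I$ with probability $\mu_u/\mu(I)$ and run specialist $u$. Let $c$ be $v_u$ clipped to $[a,b]$. The left child gets $\{i\in I:i<u\}$ and the window $[c,b)$. The right child gets $\{i\in I:i>u\}$ and the window $[a,c)$.
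2. **Sample.** In each leaf with $I\ne\emptyset$, draw $j\in I$ with probability $\nu_j/\nu(I)$. Run specialist $j$ and give it an *allowance* of $\nu(I)$.
3. **Exchange.** Work upward through the tree. At a node with pivot $u$, collect the allowances of both children and give $u$ the allowance $\nu_u$. Each $j$ in this node that conflicts with $u$ then passes the fraction
$$\min\{1,\lambda_u/\lambda_j\}\tag{1}$$
of its allowance to $u$. Let $h_j$ be the final allowances at the root.
4. **Assign.** Cover $[0,\sum_i\nu_i)$ twice. First use segments of lengths $\nu_1,\dots,\nu_M$ for the users. Then use segments of lengths $h_j$ for the specialists that were run, in decreasing order of value. User $i$ receives the response of the specialist $\sigma(i)$ that covers a uniform point of user $i$'s segment.

The algorithm uses at most $2K+1$ rollouts and runs no specialist twice. It never sees a loss, and it depends on $V$ only through the choice of $K$.

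### 3.2 Why the exchange preserves risk

An allowance is the amount of loss weight that may rest on a response. If $\mathbb Eh_j$ exceeded $\nu_j$, the system would incur excess risk whenever $j$ was the only wrong specialist. Rule (1) prevents this. For a conflicting pair, the expected flow from $j$ to $u$ is proportional to $\mu_u\mu_j\min\{\lambda_u,\lambda_j\}$, which equals the flow in the other direction.

**Proposition 1 (Exact risk and nearly full value on every problem).** *Fix $0<\eta\le1/8$. Put $\Lambda=\Lambda_V(\eta)$, $\delta=\eta/\Lambda$, and $K=\lceil36\Lambda\rceil$. Exchange Search uses at most $75\Lambda$ rollouts. For all fixed $v_i\in V$ and $e_i\in[0,1]$,*
$$\mathbb E\sum_i\nu_ie_{\sigma(i)}=\sum_i\nu_ie_i,\tag{2}$$
$$\mathbb E\sum_i\mu_iv_{\sigma(i)}\ge\sum_i\mu_iv_i-\min\Big\{39\eta,\ \delta\Big(1+\ln\frac{\lambda_M}{\lambda_1}\Big)\Big\}.\tag{3}$$

*Proof.* Appendix A.2 proves detailed balance and bounds the remaining area.

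The bound $39\eta$ does not involve the penalties. This is what permits an exact risk constraint at arbitrarily small targets.

### 3.3 How many rollouts serve every target?

Proposition 1 handles one weighted average of users. A suitable mixture of weightings handles each user separately, and the resulting cost is optimal up to constants.

**Theorem 1 (The price of decoupling).** *For every $V$ and $0<\varepsilon\le1/80$,*
$$\tfrac14\Lambda_V(40\varepsilon)\le k_V(\varepsilon)\le75\,\Lambda_V(\varepsilon/40).$$
*Consequently $k_V(\varepsilon)=\Theta(\Lambda_V(\varepsilon))$, with universal constants. The lower bound also holds for the expected number of rollouts, and for selectors that may return responses they did not generate.*

*Proof.* Appendix A.3 proves the upper bound, and Appendix A.4 constructs the hard instance.

The hard instance has risks spread over many orders of magnitude. If only moderate targets matter, the same generation cost buys an accuracy that is better by roughly a factor $\Lambda_V$.

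**Theorem 2 (Moderate targets).** *Fix $V$ and $0<\eta\le1/8$, and put $\delta=\eta/\Lambda_V(\eta)$.*

*(a) Every instance has a system with at most $75\Lambda_V(\eta)$ rollouts whose regret at each $\alpha>0$ is at most $10\,\delta\ln(1/\delta)/\alpha$.*

*(b) On some instance, every system with at most $\Lambda_V(4\eta)/8$ rollouts has regret at least $\delta/2400$ at some $\alpha\in[0.05,0.15]$.*

*Proof.* See Appendices A.3 and A.4.

### 3.4 Finite-sample risk control

The mixture of weightings can be learned by multiplicative weights. A final conformal step makes the risk guarantee exact.

**Theorem 3 (Learning and calibration).** *Fix a library of size $M$ and $0<\varepsilon\le1/80$. Take $n$ training problems, each with one graded rollout of every specialist, and $n$ further graded calibration problems. One can construct a generator with at most $75\Lambda_V(\varepsilon/40)$ rollouts, and a selector for each $\alpha\in(0,1]$, with the following properties.*

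*(a) If the calibration and test problems are exchangeable given the training data, the expected test loss is at most $\alpha$.*

*(b) If all problems are i.i.d., the expected test value is at least*
$$F(\alpha)-\varepsilon-\frac{13}{\alpha}\sqrt{\frac{\ln(4M)}{n}}.$$

*Expectations include the data and all generation randomness.*

*Proof.* Appendix A.5 gives the construction and both bounds.

## 4 Results

### 4.1 Q1: Which response formats are cheap to decouple?

| Response format | Values $V$ | All targets | Targets $\alpha\ge0.05$ |
|---|---|---|---|
| Answer or abstain | $\{0,1\}$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
| Keep some of $s$ claims | $\{0,1/s,\dots,1\}$ | $s\log(1+\frac1{s\varepsilon})$ | $s\log(1/\varepsilon)$, if $\varepsilon\le s^{-3}$ |
| List of length $2^j$ | $\{0\}\cup\{2^{-j}\}_{j\ge0}$ | $\log^2(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ |
| List of any length $j$ | $\{0\}\cup\{1/j\}_{j\ge1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ † |
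| Subinterval of $[0,1]$, valued by $1-\text{length}$ | $[0,1]$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ † |

**Table 1. Worst-case rollouts for regret $\varepsilon$.** Entries hold for sufficiently small $\varepsilon$, up to universal constants. Those marked † hold up to logarithmic factors. The worst case ranges over all losses and libraries with the given values. Appendix A.6 derives the entries.

### 4.2 Q2: Does abstention need more than one answer and one score?

It does not, although producing them may take several rollouts.

**Corollary 1 (Abstention).** *Let $V=\{0,1\}$, with binary losses and an arbitrary answer space. The optimal worst-case regret of $k$ rollouts lies between $2^{-k-1}$ and $(3/4)^k$. The upper bound is attained by a system that returns one answer and one score, with only the cutoff depending on $\alpha$.*

*Proof.* See Appendix A.6.

Thus, for each specialist, some cutoff has no larger wrong-submission rate and a correct-submission rate lower by at most $(3/4)^k$. With a single rollout, no method can guarantee regret below $1/4$ over all targets.

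### 4.3 Q3: Can the rollouts run in parallel?

**Proposition 2 (Parallel generation).** *Suppose all $k$ calls must be chosen before any response is seen. For every $V$, the optimal worst-case regret lies between $1/(2k+2)$ and $1/(2k)$. Sequential generation achieves $k_V(\varepsilon)=o(1/\varepsilon)$ if and only if the closure of $V$ has Lebesgue measure zero.*

*Proof.* See Appendix A.6.

For abstention, 17 sequential rollouts always bring regret below one percentage point. Parallel generation needs at least 49 in the worst case.

### 4.4 Q4: Can a differently trained solver avoid the price?

The lower bounds do not depend on using specialists as black boxes.

**Corollary 2 (Token budgets).**

*(a) Let $\Pi$ be any class of solvers with cap $B$ and values in $V$. Let $F_\Pi$ be the supremum of $F$ over its finite sublibraries. For every $\alpha_0>0$ and $\varepsilon>0$, some decoupled system with cap $Bk_V(\varepsilon)$ has value at least $F_\Pi(\alpha)-2\varepsilon$ at every $\alpha\ge\alpha_0$.*

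*(b) Suppose a problem is a bit string and each token reads one bit. For every $B$, the lower bounds of Theorems 1 and 2 hold for arbitrary generators, with $k$ rollouts replaced by $kB$ tokens.*

*Proof.* See Appendix A.6.

## 5 Related Work

**Abstention and risk control.** Chow (1970) shows that thresholding the true posterior is optimal at every rejection cost. With a restricted class, learning the predictor and rejector jointly can do better (Cortes et al., 2016). CRC (Angelopoulos et al., 2024) calibrates a given family of decisions. Chen and Li (2026) and Che et al. (2026) analyze how penalties can obstruct training. We grant the specialists however they were obtained and measure the generation needed to compete with all of them.

**Serving many losses at once.** Our benchmark $F$ is a version of the ROC convex hull of Provost and Fawcett (2001), whose combined classifier is told the operating point. The closest line of work is omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025). For binary outcomes and bounded proper losses, Gibbs and Tibshirani (2025) combine one predictor per threshold on a grid of size about $1/\varepsilon$. Our learning argument follows the two-player scheme used in the last two papers.

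Our problem has no fixed outcome space. Every response carries its own hidden loss, values may be graded, and the risk constraint is exact, so the implied penalties are unbounded. We know of no earlier characterization of generation cost in this setting.

**Random pivots.** Several ingredients come from earlier work. The cancellation over inverted pairs in (A.3) is the device used for QuickSort by Ailon and Mohri (2008). Making a function monotone with few queries while preserving its mean is the subject of Gergatsouli et al. (2020), and we do not claim the random-pivot clipping in our search step as new. Refining the box of largest area is a known method for monotone functions (Novak, 1992; Gaillard et al., 2023). Rule (1) has the form of the acceptance ratio of Metropolis et al. (1953). What we add is the allowance scheme that controls every hidden loss during the search, and the matching bounds for every $V$.

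## 6 Discussion and Limitations

**What the bounds say about design.** Fewer levels of caution make decoupling cheaper in the worst case. Abstention is the cheapest format, and sequential generation is exponentially cheaper than parallel generation for it. With continuous values, adaptivity saves at most a constant factor when all targets must be served.

**Scope.** These are worst-case results. They do not show that Tail-CRC has large regret on any benchmark, and we report no experiments. The general constants are large, and the exact exponential rate in Corollary 1 remains open. We do not count the cost of training the specialists. For general $V$, the responses selected at different targets need not be nested.

## A Complete proofs

### A.1 Packing facts

The function $N_V$ is nonincreasing. It is at least 1 on $(0,1]$ and is 0 beyond 1. Keeping every other point of a $\gamma/2$-separated set shows that $N_V(\gamma/2)\le2N_V(\gamma)+1\le3N_V(\gamma)$ for $\gamma\le1$. Hence, for $0<\eta\le1/2$,
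$$\Lambda_V(\eta)\ge\ln(1/\eta),\qquad\Lambda_V(\eta/2)\le4\Lambda_V(\eta).\tag{A.1}$$
The second inequality compares the integrals over $[\eta/2,\eta]$ and $[\eta,2\eta]$. It shows that the two bounds in Theorem 1 are within universal factors of $\Lambda_V(\varepsilon)$.

### A.2 Proof of Proposition 1

Since $\Lambda\ge1$, the number of rollouts is at most $2K+1\le75\Lambda$. Throughout the proof, all values and losses are fixed, including those of specialists that are never run.

**Step 1: allowances are unbiased.** Let $\nu^I$ be the restriction of $\nu$ to $I$. Let $T_{I,u}$ be the linear map that performs the transfers (1) on vectors supported in $I$. Apply it to $\nu^I$ with a random pivot. For a conflicting pair, the expected flow from $j$ to $u$ is
$$\frac{\mu_u}{\mu(I)}\,\nu_j\min\Big\{1,\frac{\lambda_u}{\lambda_j}\Big\}=\frac{\mu_u\mu_j\min\{\lambda_u,\lambda_j\}}{\mu(I)}.$$
This expression and the conflict relation are both symmetric. Therefore $\mathbb E_uT_{I,u}\nu^I=\nu^I$.

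For any partial tree, place $\nu^I$ at each leaf $I$, perform the exchanges, and call the root vector $\tilde h$. Initially $\tilde h=\nu$. Given the tree, the root vector is an affine function of the leaf vectors. Expanding a leaf has the same effect as replacing its vector $\nu^I$ by $T_{I,u}\nu^I$. So $\tilde h$ is a martingale during the search.

Sampling then replaces each $\nu^I$ by a random vector with the same mean. Thus $\mathbb Eh=\nu$.

Transfers preserve totals, so the two coverings in the assignment have equal length. They give $\sum_i\nu_i\Pr(\sigma(i)=j\mid h)=h_j$. Multiplying by $e_j$, summing, and taking expectations proves (2).

**Step 2: enough allowance rests on high values.** Fix a level $t\in[0,1)$ and let $S_t=\{i:v_i>t\}$. The nodes whose windows contain $t$ form a path. It turns right at a pivot in $S_t$ and left otherwise.

Let $I_t$ be the index interval of its leaf. Let $P_t$ be the union, over right turns, of the pivot and the indices of its left child. Put $P_t^+=P_t\cup I_t$ if the specialist sampled in $I_t$ lies in $S_t$, and $P_t^+=P_t$ otherwise. Both sets are initial segments of $\{1,\dots,M\}$. We claim that
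$$h(S_t)\ge\nu(P_t^+).\tag{A.2}$$

We show, upward along the path, that the allowance on $S_t$ at node $I$ is at least $\nu(P_t^+\cap I)$. This holds at the leaf by definition. At an internal node with pivot $u$ there are two cases.

- Suppose $v_u>t$. Every $j<u$ with $v_j\le v_u$ passes its whole allowance to $u$, because $\lambda_j\le\lambda_u$. Every other $j<u$ already lies in $S_t$. So the left child's whole allowance ends on $S_t$, as does $\nu_u$. The right child's allowance on $S_t$ either stays in place or moves to $u\in S_t$.
- Suppose $v_u\le t$. The path enters the left child. No $j<u$ in $S_t$ conflicts with $u$, so that child's allowance on $S_t$ stays in place.

This proves (A.2). The assignment lists high values first, so $v_{\sigma(i)}>t$ for every $i\in P_t^+$. Hence
$$\sum_i\mu_iv_{\sigma(i)}\ge\int_0^1\mu(P_t^+)\,dt.$$

**Step 3: value is lost only in the leaves.** Track $\mu(P_t)+\mu(I_t\cap S_t)$ during the search. It changes only when $I=I_t$ is expanded. A pivot $u\in S_t$ raises it by $\mu\{i\in I\setminus S_t:i<u\}$. A pivot $u\notin S_t$ lowers it by $\mu\{j\in I\cap S_t:j>u\}$. The expected rise and the expected fall both equal
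$$\frac1{\mu(I)}\sum_{i\in I\setminus S_t,\ j\in I\cap S_t,\ i<j}\mu_i\mu_j.$$
Therefore
$$\mathbb E[\mu(P_t)+\mu(I_t\cap S_t)]=\mu(S_t).\tag{A.3}$$

Let $\Delta(I)=\ln(\max_I\lambda/\min_I\lambda)$, with $\Delta(\emptyset)=0$. The sample from a nonempty leaf $I$ lies in $S_t$ with probability
$$\frac{\nu(I\cap S_t)}{\nu(I)}\ge e^{-\Delta(I)}\frac{\mu(I\cap S_t)}{\mu(I)}.$$
With (A.3), this gives
$$\mathbb E\mu(P_t^+)\ge\mu(S_t)-\mathbb E\big[\mu(I_t)\min\{1,\Delta(I_t)\}\big].$$
Now integrate over $t$, using $\int_0^1\mu(S_t)\,dt=\sum_i\mu_iv_i$. The expected shortfall in value is at most
$$\mathbb E\sum_{\text{leaves}}\text{area}\cdot\min\{1,\Delta(I)\}.\tag{A.4}$$

**Step 4: all leaves become small.** Call an expanded node *balanced* if each child has at most $3/4$ of its $\mu$-weight. The pivot can be drawn by a uniform point in the cumulative weights, and a point in the middle half gives a balanced node. Each expansion is therefore balanced with conditional probability at least $1/2$.

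We count the balanced nodes of area greater than $\delta$. For $r\in\mathbb Z$, put such a node in class $r$ if
$$(3/4)^{r+1}/\Lambda<\mu(I)\le(3/4)^r/\Lambda.$$
No node in a class descends from another node in that class. Within a class, the index intervals are thus disjoint, and so are the windows.

For $r\le0$, disjointness of the index intervals bounds the class size by $\Lambda(4/3)^{r+1}$. For $r\ge1$, the windows have endpoints in $V$ and length greater than $\eta(4/3)^r$. The total count is at most
$$\frac{16}{3}\Lambda+\sum_{r\ge1}N_V\big(\eta(4/3)^r\big)\le\frac{16}3\Lambda+\frac{\Lambda}{\ln(4/3)}\le9\Lambda\le\frac K4.$$

The largest leaf area never increases. If it exceeds $\delta$ at the end, then there were $K$ expansions, all of area greater than $\delta$. At most $K/4$ of them were balanced. By comparison with a binomial variable and Hoeffding's inequality, this event has probability at most
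$$e^{-K/8}\le e^{-2\Lambda}\le\eta/\Lambda=\delta.$$
The last inequality uses (A.1) and $e^{-\Lambda}\le1/\Lambda$.

The sum in (A.4) is always at most 1, since the leaf windows partition $[0,1)$. There are at most $K+1\le38\Lambda$ leaves, and their $\Delta(I)$ sum to at most $\ln(\lambda_M/\lambda_1)$. So (A.4) is at most
$$\delta+\delta\min\{38\Lambda,\ \ln(\lambda_M/\lambda_1)\}.$$
This proves (3). ∎

### A.3 Upper bounds in Theorems 1 and 2

**Step 1: reduce to finitely many plans.** Fix $\eta,\Lambda,\delta$ as in Proposition 1. Round all values to a finite subset of $V$, moving each by at most $\delta/2$ and fixing 0 and 1. Undoing the rounding will increase any value shortfall by at most $\delta$.

A *plan* is a deterministic decision tree that calls at most $75\Lambda$ distinct specialists and branches on their rounded values. At each leaf, it assigns every user a generated response or abstention. There are finitely many plans. Let $(C_i',W_i')$ be user $i$'s value and risk. Over mixtures of plans, the vectors $(C_i',W_i')_{i\le M}$ form a polytope. Exchange Search is such a mixture.

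**Step 2: separate.** Fix $\varepsilon_1,\varepsilon_2\ge0$. Suppose no mixture satisfies
$$C_i'\ge C_i-\varepsilon_1,\qquad W_i'\le W_i+\varepsilon_2\qquad\text{for all }i.\tag{A.5}$$
Strictly separate the polytope from this closed orthant. We obtain $\mu,\nu\ge0$ such that every plan satisfies
$$\sum_i\mu_i(C_i-C_i')+\sum_i\nu_i(W_i'-W_i)>\varepsilon_1\sum_i\mu_i+\varepsilon_2\sum_i\nu_i.\tag{A.6}$$
These are finitely many strict inequalities, so a small perturbation makes every $\mu_i$ and $\nu_i$ positive.

**Step 3: all targets.** Take $(\varepsilon_1,\varepsilon_2)=(39\eta,0)$. Scale so that $\sum_i\mu_i=1$, and reorder by $\nu_i/\mu_i$. Averaging Proposition 1 over the problem and the specialists' outputs contradicts (A.6). So some mixture satisfies (A.5).

Use this mixture as the generator. Given $\alpha$, let $p$ attain $F(\alpha)$. The selector returns user $i$'s response with probability $p_i$ and otherwise abstains. Its risk is at most $\alpha$, and its regret is at most $39\eta+\delta\le40\eta$. Taking $\eta=\varepsilon/40$ proves the upper bound of Theorem 1.

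**Step 4: moderate targets.** Take $\varepsilon_1=\varepsilon_2=2\delta+2\delta\ln(1/\delta)$, and scale so that $\sum_i(\mu_i+\nu_i)=1$. Put $\mu'=\mu+\delta\nu$ and $\nu'=\nu+\delta\mu$. Then $\nu_i'/\mu_i'\in[\delta,1/\delta]$ and $\sum_i\mu_i'\le1$.

Run Exchange Search with these weights, divided by $\sum_i\mu_i'$. By Proposition 1, the left side of (A.6) with $(\mu',\nu')$ in place of $(\mu,\nu)$ is at most $\delta+2\delta\ln(1/\delta)$. Restoring $(\mu,\nu)$ changes it by at most $\delta$. This contradicts (A.6).

The selector of Step 3 now has value shortfall and excess risk at most $\zeta=5\delta\ln(1/\delta)$, including rounding. Keep its response with probability $\alpha/(\alpha+\zeta)$ and otherwise abstain. The risk becomes at most $\alpha$, and the regret is at most $\zeta+\zeta/\alpha\le2\zeta/\alpha$. This proves Theorem 2(a). ∎

### A.4 Lower bounds in Theorems 1 and 2

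**Step 1: hide a staircase.** Take a chain $1=x_0>x_1>\dots>x_G=0$ in $V$, with gaps $\gamma_\ell=x_{\ell-1}-x_\ell$. Split the library into $G$ consecutive blocks of sizes $M_\ell$. A problem contains independent variables $Z_\ell$, uniform on $\{0,\dots,M_\ell-1\}$.

Identify responses with their values, with 0 meaning abstention. In block $\ell$, the first $Z_\ell$ specialists return $x_{\ell-1}$ and the others return $x_\ell$. Thus $v_1\ge\dots\ge v_M$.

Each call compares one $Z_\ell$ with a threshold. Given the generator's coins and transcript, the posterior is therefore uniform on a product of integer intervals. Let $m_\ell$ be the size of the $\ell$th interval, and let $k_\ell$ be the expected number of calls in block $\ell$.

Fix the coins and all the other $Z$'s. The calls in block $\ell$ then form a binary decision tree on $Z_\ell$, whose realized leaf has probability $m_\ell/M_\ell$. By Kraft's inequality, the entropy of the leaf is at most its expected depth. Averaging gives $\mathbb E\log_2(M_\ell/m_\ell)\le k_\ell$. By Jensen's inequality,
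$$\mathbb Em_\ell\ge M_\ell2^{-k_\ell}.\tag{A.7}$$

**Step 2: choose the chain.** For $0<\eta\le1/8$, let the chain be a maximal $\eta$-separated subset of $V$ containing 0 and 1. Put
$$d_\ell=1+\lfloor\log_2(\gamma_\ell/\eta)\rfloor,\qquad D=\sum_\ell d_\ell,\qquad M_\ell=Ld_\ell,$$
where $L$ is a large integer. Then
$$\tfrac12\Lambda_V(4\eta)\le D\le6\Lambda_V(\eta).\tag{A.8}$$

For the first inequality, take a $\gamma$-separated subset of $V$ with $\gamma\ge4\eta$. By maximality, each of its points can be moved onto the chain by less than $\eta$. Consecutive points remain at least $\gamma/2$ apart, so the gaps between them satisfy $\sum\min\{1,2\gamma_\ell/\gamma\}\ge1$. Thus $N_V(\gamma)\le\sum_\ell\min\{1,2\gamma_\ell/\gamma\}$. Integrating the right side against $d\gamma/\gamma$ over $[2\eta,\infty)$ gives $\sum_\ell(1+\ln(\gamma_\ell/\eta))\le2D$.

For the second inequality, (A.1) gives
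$$D=\sum_{j\ge0}\#\{\ell:\gamma_\ell\ge2^j\eta\}\le\sum_{j\ge0}N_V(2^j\eta)\le\frac{\Lambda_V(\eta/2)}{\ln2}\le6\Lambda_V(\eta).$$

**Step 3: all targets.** Let $Q\ge\prod_\ell M_\ell$ be large. A response $v>0$ has a Bernoulli loss with mean $Q^{-2j-1}$, where $j=\#\{i:v_i\ge v\}$. Then $W_i\le Q^{-2i-1}$. If a system has regret at most $\varepsilon$, its selector $g$ at $\alpha=W_i$ satisfies
$$C(g)-Q^{2i}W(g)\ge\mathbb Ev_i-\varepsilon-1/Q.$$

Let $\underline v_i$ be the smallest value of $v_i$ consistent with the transcript. Suppose the selector returns some $v>\underline v_i$. With posterior probability at least $1/Q$ we have $v>v_i$, and then the mean loss is at least $Q^{-2i+1}$. The conditional mean of $v-Q^{2i}e$ is therefore at most 0. Any other response contributes at most $\underline v_i$. Hence $C(g)-Q^{2i}W(g)\le\mathbb E\underline v_i$, even if the selector invents responses.

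The sum $\sum_i(v_i-\underline v_i)$ has conditional mean $\sum_\ell\gamma_\ell(m_\ell-1)/2$. Averaging over $i$ gives, for any chain and block sizes,
$$\varepsilon\ge\frac1{2M}\sum_\ell\gamma_\ell\,\mathbb Em_\ell-\frac1{2M}-\frac1Q.\tag{A.9}$$

Use the chain of Step 2 with $\eta=10\varepsilon$. Suppose $\sum_\ell k_\ell\le\Lambda_V(4\eta)/4$, which is at most $D/2$. The blocks with $k_\ell\le d_\ell$ then have total $d_\ell$ at least $D/2$. Each of them has $\gamma_\ell2^{-k_\ell}\ge\eta/2$. By (A.7), the first term in (A.9) is at least $\eta/8>\varepsilon$. For large $L$ and $Q$ this is a contradiction, which proves the lower bound of Theorem 1.

**Step 4: moderate targets.** Now let a problem be *easy* with probability $1/2$, in which case every specialist returns 1. Otherwise it is the staircase of Step 2. The system is told which case holds.

Let $J(t)=\#\{i:v_i>t\}$. A response $v$ has a Bernoulli loss with mean
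$$\frac1{10}\int_0^v\Big(2-\frac{J(t)}M\Big)dt.$$
Every $W_i$ then lies in $[0.05,0.15]$.

Put $\psi_i=\frac1{10}\big(2-(i-\frac12)/M\big)\le\frac15$. Given the $v_j$, the utility $\psi_iv-e$ has mean
$$\frac1{10M}\int_0^vY_i(t)\,dt,\qquad Y_i(t)=J(t)-i+\tfrac12.$$
The integrand is positive exactly when $t<v_i$. Specialist $i$ therefore maximizes this utility on every problem.

Condition on a staircase problem and on the transcript. At level $t$, any selector loses at least $\min\{\mathbb E(Y_i)_+,\mathbb E(Y_i)_-\}$ in the integrand, relative to specialist $i$. For $t\in[x_\ell,x_{\ell-1})$, the variable $J(t)$ is uniform on $m=m_\ell$ consecutive integers. The sum of these minima over $i$ is
$$\sum_{r=1}^{m-1}\frac{\min\{r,m-r\}^2}{2m}\ge\frac{m^2-1}{24}.$$

Suppose the regret is at most $\varepsilon$ at every $W_i$. Then each utility shortfall is at most $\varepsilon/5$. Average over $i$, and include the probability $1/2$ of a staircase problem. With expectations and $k_\ell$ conditional on that case, (A.7) gives
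$$\varepsilon\ge\frac1{96M^2}\sum_\ell\gamma_\ell(\mathbb Em_\ell^2-1)\ge\frac1{96D^2}\sum_\ell\gamma_\ell d_\ell^2\,4^{-k_\ell}-\frac1{96M^2}.$$

With at most $\Lambda_V(4\eta)/8\le D/4$ rollouts, the blocks with $k_\ell\le d_\ell/2$ have total $d_\ell$ at least $D/2$. Each of them has $\gamma_\ell4^{-k_\ell}\ge\eta/2$ and $d_\ell^2\ge d_\ell$. The first term on the right is thus at least $\eta/(384D)$, which is at least $\delta/2304$ by (A.8). Taking $L$ large proves Theorem 2(b). ∎

### A.5 Proof of Theorem 3

**Step 1: learn the generator.** We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $N$ coordinates, $n$ rounds, and payoffs in an interval of length $b$, its regret against the best coordinate is at most $b\sqrt{n\ln N/2}$.

Use $2M+1$ coordinates, with weights $\mu_i$, $\nu_i$, and one dummy weight. On each training problem, run Exchange Search with $\eta=\varepsilon/40$ and the current weights, normalized and reordered. The respective payoffs are
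$$v_i-v_{\sigma(i)}-\varepsilon,\qquad e_{\sigma(i)}-e_i,\qquad0.$$
They lie in $[-2,1]$. By Proposition 1, their weighted average has conditional mean at most zero.

The deployed generator uses the weights of a uniformly random round. Let $\xi_1\ge0$ be the largest, over coordinates, of the time-averaged conditional mean payoff. Then this generator has $C_i'\ge C_i-\varepsilon-\xi_1$ and $W_i'\le W_i+\xi_1$.

Each coordinate's payoff ranges over an interval of length at most 2. The regret bound and the sub-Gaussian bound on the expected maximum of the martingale deviations give
$$\mathbb E\xi_1\le\Big(\frac3{\sqrt2}+\sqrt2\Big)\sqrt{\frac{\ln(2M+1)}n}\le4\sqrt{\frac{\ln(4M)}n}.$$

**Step 2: choose a selector.** Let $\xi_2$ be the largest error among the training averages for the $C_i$ and $W_i$. Hoeffding's lemma gives $\mathbb E\xi_2\le\sqrt{\ln(4M)/(2n)}$.

Given $\alpha$, solve the program defining $F(\alpha)$ with these averages, and use the solution to mix the users' responses. The true optimizer, scaled by $\alpha/(\alpha+\xi_2)$, is feasible for this program. The selector therefore has
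$$C\ge F(\alpha)-\varepsilon-\xi_1-2\xi_2-\xi_2/\alpha,\qquad W\le\alpha+\xi_1+\xi_2.$$

**Step 3: calibrate.** Run the system independently on the calibration problems, and let $\Sigma$ be its total loss. On the test problem, keep the selected response with probability
$$\hat\theta=\min\{1,\ (n+1)\alpha/(1+\Sigma)\}.$$
Let $e$ be that response's loss. With $0/0=0$, exchangeability gives
$$\mathbb E[\hat\theta e]\le(n+1)\alpha\,\mathbb E\frac{e}{e+\Sigma}\le\alpha.$$
This proves (a).

For (b), note that $1-\hat\theta\le(1+\Sigma-(n+1)\alpha)_+/((n+1)\alpha)$. Given the training data, $\Sigma$ has mean at most $n(\alpha+\xi_1+\xi_2)$ and variance at most $n/4$. Calibration thus costs at most $(\xi_1+\xi_2+1.5/\sqrt n)/\alpha$ in value. The total shortfall beyond $\varepsilon$ is at most
$$\frac{2\xi_1+4\xi_2+1.5/\sqrt n}{\alpha}.$$
Taking expectations proves (b). ∎

### A.6 Proofs for Section 4

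**Table 1.** In the order of the rows, $N_V(\gamma)$ has order $1$, $\min\{s,1/\gamma\}$, $1+\log(1/\gamma)$, $\gamma^{-1/2}$, and $1/\gamma$. For the fourth row, the points $1/j$ with $j\le\gamma^{-1/2}$ are $\gamma$-separated, and the others lie in $[0,\sqrt\gamma]$. Integration and Theorem 1 give the column for all targets.

In the last column, the first three upper bounds follow from Theorem 1. The matching lower bounds follow from Theorem 2(b) with $\eta=\sqrt\varepsilon$. In the last two rows, $\Lambda_V(\eta)$ has order $\delta^{-1/3}$ and $\delta^{-1/2}$, respectively, and both parts of Theorem 2 apply.

**Corollary 1.** For the lower bound, use the chain $1>0$ in (A.7) and (A.9), and let $M,Q\to\infty$.

For the upper bound, take $K=k$. Exactly one leaf has a nonempty window. Each expansion multiplies its weight by at most $\max\{U,1-U\}$ for a uniform $U$, which has mean $3/4$. By (A.3), $\mathbb E\mu(P_0)\ge\mu(S_0)-(3/4)^k$.

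The leaf samples need not be run. Let $h'\le h$ be the part of the allowance that originates at pivots of value 1 and at their left children. Those children are leaves, and their whole allowance passes to the pivot whatever sample is drawn. By the two cases in Appendix A.2, it then remains on pivots of value 1. So $h'$ is determined by the pivots and has total $\nu(P_0)$.

Serve the users in $P_0$ from $h'$, and let the others abstain. Then (2) holds with $\le$, and the value shortfall is at most $(3/4)^k$. The argument of Appendix A.3 applies without rounding.

The resulting transcript, consisting of the plan and the observed values, takes finitely many values. Return the generated answer with the smallest conditional probability of being wrong. As its score, use the rank of that probability among its possible values, plus an independent uniform variable on $(0,1)$. Use $+\infty$ if there is no answer. Cutoffs on this score attain every feasible coverage, and they accept the lowest conditional risks first. They therefore match every selector's coverage at no greater risk. ∎

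**Proposition 2.** For the lower bound, use the chain $1>0$. Fixed calls split the range of $Z_1$ into at most $k+1$ intervals, so $\mathbb Em_1\ge M/(k+1)$ by Cauchy–Schwarz. Apply (A.9) and let $M,Q\to\infty$.

For the upper bound, draw $U$ uniformly from $(0,1)$. For $j=1,\dots,k$, run a least-risk mixture of value $c_j=F(1)(j-U)/k$. Given $\alpha$, return the response for the largest $c_j\le F(\alpha)$, or abstain if there is none. That mixture has risk at most $\alpha$, because scaling down an optimizer for $F(\alpha)$ attains value $c_j$. The expected rounding loss is at most $1/(2k)$.

Finally, the $\gamma$-neighborhood of $V$ has measure between $\gamma(N_V(\gamma)+1)$ and $4\gamma(N_V(\gamma)+1)$. As $\gamma\to0$, this measure decreases to that of $\overline V$. So $\gamma N_V(\gamma)$ tends to zero if $\overline V$ is null, and it is bounded away from zero otherwise. Theorem 1 gives the last claim. ∎

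**Corollary 2.** The function $F_\Pi$ is concave, nondecreasing, and $[0,1]$-valued. It is therefore $1/\alpha_0$-Lipschitz on $[\alpha_0,1]$. Nearly optimal mixtures on a fine finite grid give a finite library with $F\ge F_\Pi-\varepsilon$ on that range. Part (a) follows from the definition of $k_V$.

For (b), encode the instances of Appendix A.4 as $M$ words of $B$ bits. Word $i$ is uniform subject to its parity, which records whether specialist $i$ returns the upper or lower value of its block. The easy flag, when present, is given for free. Specialist $i$ needs only the $B$ bits of its word.

Any proper subset of a word's bits is uniform and independent of the staircase and the other words. An arbitrary generator can thus be simulated by answering its reads with fresh random bits, calling specialist $i$ only when it reads the last unread bit of word $i$. A generator that reads at most $kB$ bits is simulated with at most $k$ calls, and the same holds in expectation. Both lower bounds allowed the selector to return any response, so they apply to the simulation. ∎
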